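# Worst-Case Expressivity of Quantum Hamiltonian-Based Models with Few-Body Energies and Unrestricted Unitaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum Hamiltonian-based model (QHBM) represents a mixed state by applying a unitary to the Gibbs distribution of a classical energy function. A deeper circuit can improve the eigenvectors of such a model, but it cannot change the eigenvalues. Here we ask how much error survives on $n$ qubits when the unitary is arbitrary, no ancillas are used, and the energy has interactions of order at most $K$, of any range and strength. For the relative entropy minimized in quantum modular Hamiltonian learning, we determine the worst-case error for every fixed $K$ up to constant factors. It is $\Theta(n)$ for $K=1,2$, it is $\Theta(\log n)$ for $K=3,4$, and it is $\Theta(1)$ for $K\ge5$. We further show that order $O(\log(1/\varepsilon))$, independent of $n$, brings the error below $\varepsilon$ for every target. The same holds for every full-rank target under the opposite relative entropy, which is minimized in variational quantum thermalization. In both directions this order is optimal up to a constant factor when $n$ is large. All of our lower bounds remain valid for non-commuting $K$-local latent Hamiltonians.

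# Chapter 1: Introduction

A generative model of a density operator must reproduce both an eigenbasis and a spectrum. Quantum Hamiltonian-based models (QHBMs) [16] assign the first task to a quantum circuit and the second to a classical energy-based model. Patel et al. [15] study the optimization of these models using an architecture that they call the basic universal density operator ansatz (BUDA), whose energy is a polynomial of order $K$ in $n$ bits. They describe it as universal once it has sufficiently many parameters, and they run it with $K=2$, that is, with a Boltzmann machine.

Universality is clear when $K=n$ and the circuit is unrestricted. For smaller $K$, the model has far fewer energy parameters than the target has eigenvalues. On the other hand, the circuit may match bitstrings to eigenvectors in any order. This raises a question that precedes any choice of optimizer: how large must $K$ be for the ansatz to fit every state?

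Earlier work addresses special cases and neighboring questions. Painsky, Rosset and Feder [14, Theorem 1] prove that the best relabelling of a distribution on $n$ bits can remain at divergence $\Theta(n)$ from all product distributions. This is the classical case $K=1$. The interaction distance [13] similarly compares a spectrum with product spectra. Cotler, Penington and Ranard [4] show that, for fixed $K$ and large $n$, almost no Hamiltonian is exactly isospectral to a $K$-local one. Loizeau, Morone and Sels [10] give numerical evidence that random-matrix spectra are nevertheless well approximated at $K=2$. Pairwise models are known to be universal when auxiliary spins may be added [5]. We are not aware of a determination of the worst-case error, without such spins, for any fixed $K\ge2$.

In this work, we determine that error at every fixed order. If the unitary is unrestricted and the error is the relative entropy of the target with respect to the model, then its worst-case value is

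$$
\Delta_K(n)=
\begin{cases}
\Theta(n), & K=1,2,\\
\Theta(\log n), & K=3,4,\\
\Theta(1), & K\ge5.
\end{cases}\tag{1.1}
$$

A Boltzmann machine therefore loses an extensive amount on some target, however deep the circuit is. Five-body interactions lose only a bounded amount on every target, and four-body interactions do not achieve this. Furthermore, we show that the supremum of the error over all $n$ decays as $2^{-\Theta(K)}$ for large $K$. For full-rank targets, this last statement holds in both directions of the relative entropy. These results concern representation, and we make no claim about circuit depth, sampling time or trainability.

# Chapter 2: Background

## 2.1 Quantum Hamiltonian-Based Models of Order K

We label the computational basis by spins $x\in\{\pm1\}^n$ and write $f$ for the negative of the energy. A *QHBM of order $K$* is a state

$$
\hat\rho_{f,U}=\frac1Z\sum_x e^{f(x)}\,\hat U|x\rangle\langle x|\hat U^\dagger,\qquad Z=\sum_xe^{f(x)},\tag{2.1}
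$$

where $f$ is a real polynomial of degree at most $K$ and $\hat U$ is any unitary. This is the ansatz of [15, Section 4.2] with no limit placed on the circuit.

An operator is *$K$-local* if it is a linear combination of Pauli strings of weight at most $K$. A *rotated $K$-local Gibbs state* has the form $\hat Ue^{\hat F}\hat U^\dagger/\operatorname{tr}e^{\hat F}$, with $\hat F$ Hermitian and $K$-local. Every QHBM of order $K$ is such a state.

Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change. Unless stated otherwise, $\mathbb E$ is the uniform average over spins. The *density* of a set is its uniform probability.

## 2.2 Worst-Case Errors

Let $S$ be the von Neumann entropy and $D$ the quantum relative entropy. Given a target $\hat\sigma$, quantum modular Hamiltonian learning (QMHL) minimizes $D(\hat\sigma\|\hat\rho)$, while variational quantum thermalization (VQT) minimizes $D(\hat\rho\|\hat\sigma)$ [15, 16]. In VQT the target is a thermal state, so it has full rank, and the loss is $\beta$ times the excess free energy. We accordingly define

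$$
\Delta_K(n)=\sup_{\hat\sigma}\inf_{\hat\rho}D(\hat\sigma\|\hat\rho),\qquad
\Delta^{\rm VQT}_K(n)=\sup_{\hat\sigma\succ0}\inf_{\hat\rho}D(\hat\rho\|\hat\sigma),\tag{2.2}
$$

where $\hat\rho$ ranges over QHBMs of order $K$ on $n$ qubits. Both quantities are non-increasing in $K$. The eigenvalues of the target are always written $p_1\ge\dots\ge p_{2^n}$.

## 2.3 Spectra of Local Operators

Besides textbook inequalities, we use two published results. Let $\tau=2^{-n}\operatorname{tr}$ and $\|\hat F\|_q=\tau(|\hat F|^q)^{1/q}$. The hypercontractive inequality of Montanaro and Osborne [12], as stated in [11, Corollary 14], gives the first of the following bounds for Hermitian $K$-local $\hat F$:

$$
\|\hat F\|_4\le3^{K/2}\|\hat F\|_2,\qquad \|\hat F\|_2\le3^K\|\hat F\|_1.\tag{2.3}
$$

The second follows from the first and Hölder's inequality $\|\hat F\|_2^2\le\|\hat F\|_1^{2/3}\|\hat F\|_4^{4/3}$.

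The depolarizing map $\mathcal D_s(\hat A)=s\hat A+(1-s)\operatorname{tr}[\hat A]\,\mathbb 1/2$ is a unital qubit channel for $-1/3\le s\le1$. King [8] proved that the minimum output entropy of such channels is additive. Thus every $n$-qubit state $\hat\omega$ satisfies

$$
S\big(\mathcal D_s^{\otimes n}(\hat\omega)\big)\ge n\,\eta\!\left(\tfrac{1+s}2\right),\qquad -\tfrac13\le s\le1,\tag{2.4}
$$

where $\eta$ is the binary entropy.

## 2.4 Patterns and Overlaps

As in dense associative memories [9], our energies are built from powers of overlaps with stored patterns. A *pattern* $\xi\in\{\pm1\}^L$ on $L$ specified spins has *overlap* $s=\langle\xi,x\rangle/L$ and *Hamming distance* $h=L(1-s)/2$. Both have degree one in $x$. The overlap with the all-ones pattern is the *magnetization*. For any $\Lambda$,

$$
\mathbb E\big[2^Le^{-\Lambda h}\big]=(1+e^{-\Lambda})^L.\tag{2.5}
$$

We need nearly orthogonal patterns of unequal lengths. Their inner products are taken over the common initial coordinates.

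**Lemma 2.4.1.** *Let $L_1\le L_2\le\cdots$ be a finite list of lengths, and let $\theta_i>0$ satisfy $\sum_i2e^{-\theta_i^2/(2L_i)}<1$. Then there are patterns $\xi_i\in\{\pm1\}^{L_i}$ with $|\langle\xi_i,\xi_j\rangle|\le\theta_i$ whenever $i<j$.*

*Proof.* Choose the patterns in order. By Hoeffding's inequality and a union bound, a uniformly random $\xi_j$ meets the conditions for all $i<j$ with positive probability. □

# Chapter 3: Theory

## 3.1 Obstructions Below Order Five

We begin with a pure state mixed with white noise,

$$
\hat\sigma_*=\tfrac12|\phi\rangle\langle\phi|+\tfrac12\,2^{-n}\mathbb 1.\tag{3.1}
$$

A classical target of the same shape is used for $K=1$ in [14]. To fit it, a latent model must hold a frozen configuration and a completely disordered phase at comparable weights. Two informal observations suggest where the thresholds in (1.1) come from.

**Idea 1** By (2.5), a penalty of about $\log n$ per flipped spin freezes $n$ spins. To remove this penalty in the disordered phase, we multiply it by a nonnegative polynomial in the overlap $s$ that vanishes at $s=0$.

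**Idea 2** The penalty $s^2h\log n$ has degree three and uniform mean of order $\log n$. The next choice, $s^4h\log n$, has degree five and mean tending to zero.

The following theorem shows that no energy of lower degree can do better, even a non-commuting one.

**Theorem 3.1.1.** *Let $n\ge4$ and let $\hat\rho$ be a rotated $K$-local Gibbs state. If $K\le2$, then $D(\hat\sigma_*\|\hat\rho)\ge0.06\,n-\log2$. If $K\le4$, then $D(\hat\sigma_*\|\hat\rho)\ge c\log n-C$.*

*Proof.* Write $\hat\rho=2^{-n}\hat Ue^{\hat F}\hat U^\dagger$ with $\tau(e^{\hat F})=1$. The largest eigenvalue $\lambda$ of $\hat F$ lies in $[0,n\log2]$, and $\tau(\hat F)\le0$ by Jensen's inequality. Define the nonnegative numbers

$$
\alpha_0=-\tau(\hat F),\qquad\alpha_1=n\log2-\lambda.
$$

Since $S(\hat\sigma_*)\le\frac n2\log2+\log2$, we have

$$
D(\hat\sigma_*\|\hat\rho)\ge n\log2-\tfrac12\lambda-\tfrac12\tau(\hat F)-S(\hat\sigma_*)\ge\tfrac12(\alpha_0+\alpha_1)-\log2.\tag{3.2}
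$$

Let $|\psi\rangle$ be a top eigenvector of $\hat F$, and let $\hat F_j$ be the part of $\hat F$ of Pauli weight $j$. Consider the polynomial

$$
P(s)=\frac1n\operatorname{tr}\big[\hat F\,\mathcal D_s^{\otimes n}(|\psi\rangle\langle\psi|)\big]=\sum_{j=0}^K\gamma_js^j,\qquad\gamma_j=\frac1n\langle\psi|\hat F_j|\psi\rangle.
$$

It has $P(0)=-\alpha_0/n$ and $P(1)=\log2-\alpha_1/n$. The Gibbs variational principle $\operatorname{tr}[\hat F\hat\omega]+S(\hat\omega)\le\log\operatorname{tr}e^{\hat F}$ and (2.4) give

$$
P(s)\le\log2-\eta\!\left(\tfrac{1+s}2\right),\qquad-\tfrac13\le s\le1.\tag{3.3}
$$

Suppose first that $K\le2$. Checking on $1,s,s^2$ shows that

$$
\tfrac12P(0)+\tfrac12P(1)=\tfrac9{34}P(-\tfrac13)+\tfrac{25}{34}P(\tfrac45).
$$

Applying (3.3), we obtain

$$
\frac{\alpha_0+\alpha_1}{2n}\ge\tfrac9{34}\eta(\tfrac13)+\tfrac{25}{34}\eta(\tfrac9{10})-\tfrac12\log2>0.06,
$$

and the first claim follows from (3.2).

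Now suppose that $K\le4$. The positive part of $\hat F$ is at most $e^{\hat F}$, so $\|\hat F\|_1\le2+\alpha_0$. By (2.3), $\|\hat F\|_2\le81(2+\alpha_0)$. There are at most $9n^2$ Pauli strings of each weight $j\le2$, so Cauchy–Schwarz gives

$$
|\gamma_0|,|\gamma_1|,|\gamma_2|\le3\|\hat F\|_2\le\Gamma:=243(2+\alpha_0).
$$

Since $0\le P(1)\le\log2$, also $|\gamma_3+\gamma_4|\le4\Gamma$. Write

$$
P(s)=\gamma_0+\gamma_1s+\gamma_2s^2+(\gamma_3+\gamma_4)s^3-\gamma_4s^3(1-s).
$$

By (3.3), $-\gamma_4s^3(1-s)\le8\Gamma$ on $[-1/3,1]$. The factor $s^3(1-s)$ has opposite signs at $s=1/2$ and $s=-1/3$, and these two points give $|\gamma_4|\le162\Gamma$. Hence $|P'|\le C\Gamma$ on $[0,1]$.

Finally, apply (3.3) at $s=1-2\delta$ with $\delta=n^{-1/2}$. As $\eta(\delta)\ge\delta\log(1/\delta)$,

$$
\log2-\frac{\alpha_1}n-C\Gamma\delta\le P(1-2\delta)\le\log2-\frac\delta2\log n.
$$

Thus $\frac12\log n\le\alpha_1/\sqrt n+C(2+\alpha_0)$, and (3.2) gives the second claim. □

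The inequality (3.3) expresses the known principle that a local Hamiltonian has many states near its ground energy. See [7] for recent bounds, and [3] for the use of local depolarization to count levels.

## 3.2 Spectra as Mixtures of Phases

For upper bounds, we first reduce an arbitrary spectrum to $n+1$ flat phases, at a constant cost. Dyadic rounding of this kind is familiar from universal codes for the integers [6].

**Lemma 3.2.1.** *For every $\hat\sigma$ there is a probability vector $(w_0,\dots,w_n)$ with the following property. For any function $f$ and any sets $A_d\subseteq\{\pm1\}^n$ of density at least $2^{-d}$, not necessarily disjoint, some unitary satisfies*

$$
D(\hat\sigma\|\hat\rho_{f,U})\le3+\log\mathbb Ee^f+\sum_{d:\,w_d>0}w_d\Big(\log(w_d2^d)-\mathbb E[f\mid A_d]\Big).\tag{3.4}
$$

*Proof.* Draw $R\in\{1,\dots,2^n\}$ with probabilities $r(p_r-p_{r+1})$, where $p_{2^n+1}=0$. Then draw $X$ uniformly from $\{1,\dots,R\}$, so that $X$ has law $p$. Let $w$ be the law of $J=n-\lceil\log_2R\rceil$.

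Choose $\hat U$ to send the string with the $i$-th largest value of $f$ to the $i$-th eigenvector of $\hat\sigma$. Since $R\le|A_J|$, the mean of the $R$ largest values of $f$ is at least the mean of $f$ on $A_J$. Therefore

$$
-\operatorname{tr}[\hat\sigma\log\hat\rho_{f,U}]\le n\log2+\log\mathbb Ee^f-\sum_dw_d\,\mathbb E[f\mid A_d].
$$

In terms of Shannon entropies, $S(\hat\sigma)=H(J)+H(X|J)-H(J|X)$, and

$$
H(X|J)\ge H(X|R)\ge\sum_dw_d(n-d-1)\log2.
$$

The nonnegative integer $G=\lceil\log_2R\rceil-\lceil\log_2X\rceil$ satisfies $\Pr(G\ge i)\le2^{1-i}$, so its mean is at most $2$. The geometric law maximizes entropy at a given mean, whence $H(J|X)\le H(G)\le\log(27/4)$. Combining these bounds proves (3.4), because $\log(27/2)<3$. □

It thus suffices to keep $\mathbb Ee^f$ small while raising $f$ to about $\log(w_d2^d)$ on a set of density $2^{-d}$, for all $d$ simultaneously.

## 3.3 Logarithmic Error at Order Three

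Freezing blocks of sizes $1,2,4,\dots$ independently would produce every phase, but the costs in Idea 2 would add up to order $\log^2n$. We instead let a single large block control the freezing of all the others. Small values of $d$ are supplied by a separate system, described in the next lemma and constructed in Appendix A.1.

**Lemma 3.3.1.** *Let $M\ge2$ be a power of two, and let $N=512(M-1)$ and $b=256\log_2M$. There are a cubic polynomial $g$ on $N$ spins and a pattern on these spins, with overlap $t_0$ and distance $h_0$, such that:*

1. *$\mathbb Eg=0$, $\ \mathbb Ee^g\le3^b$, and $|g|\le5h_0$.*
2. *For every $0\le d\le M+b$, some set $A$ of density at least $2^{-d}$ has $\mathbb E[g\mid A]\ge d\log2-9b-2$ and $\mathbb E[t_0^2\mid A]\le2/N$.*

**Theorem 3.3.2.** *For every $n\ge2$ there is a polynomial $f$ of degree at most three, independent of the target, such that $\inf_UD(\hat\sigma\|\hat\rho_{f,U})\le C\log n$ for every $\hat\sigma$.*

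*Proof.* We may assume that $n$ is large, since $f=0$ has error at most $n\log2$. Let $M$ be the power of two in $(n/4096,n/2048]$. Divide the spins into the following groups:

- A *gate* of $M$ spins, with magnetization $s$.
- A set of $\ell=\lceil\log_2n\rceil+2$ *switches*, written as bits $y_i\in\{0,1\}$.
- Register $0$, with $m_0=N\le n/4$ spins, carrying $g$ and $t_0$ from Lemma 3.3.1.
- Registers $i\ge1$, which partition the remaining spins. Their sizes $m_i$ are $1,2,4,\dots$ for as long as possible, followed by at most one remainder. Each carries the all-ones pattern, with overlap $t_i$ and distance $h_i$.

There are at most $\ell$ registers, and each receives its own switch. The subset sums of the sizes with $i\ge1$ cover all integers up to their total, which exceeds $N$. Hence the subset sums of all the $m_i$ cover $\{0,\dots,n-M-\ell\}$.

Set $\Lambda=5+\log n$ and $\kappa_i=\frac12\sqrt{m_i/n}$. A geometric sum gives $\sum_i\kappa_i\le5/2$. Define

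$$
R_i(s)=m_i\big[s^2\log2-\Lambda(s-t_i)(s-\kappa_it_i)\big],
$$

$$
f=g+Ms^2\log2+\sum_iy_iR_i(s)-20\Lambda n\,s^2(1-s).\tag{3.5}
$$

This polynomial has degree three.

We first bound the partition function. For all real $t$, we have $-(s-t)(s-\kappa t)\le s^2/(4\kappa)$. Since $m_i/(4\kappa_i)=n\kappa_i$, the two middle terms of (3.5) total at most $ns^2(1+5\Lambda/2)$. Consequently $f\le g$ whenever $s\le1/2$.

For $s>1/2$, we use $|\partial_sR_i|\le4\Lambda m_i$ and $R_i(1)\le m_i\log2-\Lambda h_i$. These give

$$
f\le g+\big[M\log2-\Lambda n(1-s)\big]+\sum_iy_i\big[m_i\log2-\Lambda h_i\big].
$$

For fixed switches, the exponential of the right side factorizes. By (2.5), the gate contributes at most $(1+1/n)^M$ to its mean, and a register with $y_i=1$ contributes at most $(1+1/n)^{m_i}$. For register $0$ this includes the factor $e^g$, because $g\le5h_0$. If $y_0=0$, that register contributes at most $3^b$. Adding the two ranges of $s$, we find

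$$
\log\mathbb Ee^f\le\log\big((1+e)3^b\big)\le C\log n.
$$

We next choose the sets $A_d$. If $d\ge M+\ell$, select registers of total size $d-M-\ell$ and fix them to their patterns. Turn their switches on, turn all other switches off, and fix the gate to all ones. The resulting subcube $A_d$ has density $2^{-d}$. On it $f=g+(d-\ell)\log2$, and $g$ has mean zero whether or not register $0$ was selected.

If $d<M+\ell$, then $d\le M+b$. Let $A_d$ restrict register $0$ to the set from Lemma 3.3.1 and leave every other spin free. On $A_d$, the gate, switches and registers are independent. The variable $s$ is symmetric with second moment $1/M$, and each $t_i$ has second moment at most $2/m_i$. Therefore

$$
\mathbb E[f\mid A_d]\ge d\log2-9b-2-\Lambda\sum_i\Big(\frac{m_i}M+2\kappa_i\Big)-\frac{20\Lambda n}M.
$$

In both cases $\mathbb E[f\mid A_d]\ge d\log2-C\log n$. Since $w_d\le1$, Lemma 3.2.1 completes the proof. □

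## 3.4 Bounded Error at Order Five

To remove the logarithm, we must also reproduce the weights $w_d$. A quintic penalty for a pattern of length $L$ has mean of order $(\log L)/L$, which is not summable over all lengths. We therefore store patterns only at lengths close to the squares. Each pattern activates a small pairwise model that supplies the phases up to the next square. That model is constructed in Appendix A.2.

**Lemma 3.4.1.** *For every probability vector $\nu$ on $\{1,\dots,B\}$, there is a quadratic polynomial $Q$ on $2B$ spins with $\sum_xe^{-Q(x)}=1$ and $0\le Q\le2B\log(4B)$, such that the following holds. For each $t\in\{1,\dots,B\}$, some subcube $S_t$ of density $2^{-B-t}$ satisfies $e^{-Q}\ge\nu_t2^{t-B}/4$ at all of its points.*

**Theorem 3.4.2.** *There is an absolute constant $C$ such that $\Delta_5(n)\le C$ for all $n$.*

*Proof.* Fix a target and take $w$ from Lemma 3.2.1. Let $j_0$ be an absolute constant large enough for the estimates below. For each $j\ge j_0$ with $j^2<n$, set

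$$
B_j=\min\{2j+1,\,n-j^2\},\qquad L_j=j^2-B_j,\qquad W_j=j^{-2}+\sum_{t=1}^{B_j}w_{j^2+t}.
$$

The lengths $L_j$ increase and satisfy $j^2/2\le L_j\le j^2$ and $L_j+2B_j\le n$. Also $\sum_jW_j\le2$. Lemma 2.4.1 provides patterns $\xi_j$ on the first $L_j$ spins with

$$
|\langle\xi_i,\xi_j\rangle|\le i\log i\qquad(i<j).\tag{3.6}
$$

Let $s_j$ and $h_j$ be their overlaps and distances.

On spins $L_j+1,\dots,L_j+2B_j$, take $Q_j$ from Lemma 3.4.1 with $\nu_t$ proportional to $w_{j^2+t}$. If these weights all vanish, choose $\nu$ arbitrarily. Then $0\le Q_j\le M_j:=5j\log j$. Put $a_j=\log(W_j2^{L_j+2B_j})$, so that $0\le a_j\le j^2$, and define

$$
f=\sum_jf_j,\qquad f_j=s_j^4\,(a_j-5h_j\log j)-s_j^3\,Q_j.\tag{3.7}
$$

This polynomial has degree at most five.

We first show that $\mathbb Ee^f\le C$. Call $j$ *active* at $x$ if $s_j(x)\ge0.9$, or equivalently $h_j\le L_j/20$. For inactive $j$ we have $a_j-5h_j\log j\le-j^2$, and so

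$$
f_j\le-j^2s_j^4+M_j|s_j|^3\le M_j^4/j^6.
$$

These bounds are summable, so the inactive terms contribute at most $C$ in total.

For active $j$ we have $s_j^4\ge0.6$ and $(1-s_j^3)Q_j\le6h_jM_j/L_j\le h_j$. Hence

$$
f_j\le a_j-Q_j-(3\log j-1)h_j\le a_j-Q_j-2h_j\log j-8h_j.\tag{3.8}
$$

If $i<j$ are both active, then (3.6) and the triangle inequality on the first $L_i$ spins give

$$
h_j\ge\frac{L_i-i\log i}2-\frac{L_i}{20}\ge\frac{L_i}4\ge\frac{a_i}8.
$$

When we sum (3.8) over the active indices, each $a_i$ except the last is therefore cancelled by the term $-8h_j$ of the next active index. The sum is at most $a_j-Q_j-2h_j\log j$, where $j$ is the largest active index. Since $Q_j$ and $h_j$ depend on disjoint spins, (2.5) yields

$$
\mathbb Ee^f\le C\Big(1+\sum_j\mathbb Ee^{a_j-Q_j-2h_j\log j}\Big)=C\Big(1+\sum_jW_j(1+j^{-2})^{L_j}\Big)\le C(1+2e).
$$

We next choose the sets $A_d$. For $d\le j_0^2$, take the whole cube. Every other $d$ equals $j^2+t$ for a unique $j$ and $1\le t\le B_j$. In that case, let $A_d$ fix the first $L_j$ spins to $\xi_j$ and restrict the next $2B_j$ spins to $S_t$. Its density is $2^{-L_j-B_j-t}=2^{-d}$, and on it

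$$
f_j=a_j-Q_j\ge\log(W_j\nu_t2^d/4)\ge\log(w_d2^d)-\log4.
$$

It remains to bound the terms $f_i$ with $i\ne j$. On $A_d$, the variable $L_is_i$ is a constant plus a sum of at most $L_i$ independent signs. By (3.6), the constant has magnitude at most $i\log i$ when $i<j$, and at most $j\log j+2B_j\le2i\log i$ when $i>j$. Thus $\mathbb E[s_i^4\mid A_d]^{1/4}\le C(\log i)/i$, and

$$
\mathbb E\big[|f_i|\;\big|\;A_d\big]\le Ci^2\log i\,\Big(\frac{\log i}i\Big)^4+CM_i\Big(\frac{\log i}i\Big)^3\le C\,\frac{\log^5i}{i^2}.
$$

This is summable in $i$. On the whole cube the same bound holds for every $i$, and $\log(w_d2^d)\le C$ when $d\le j_0^2$. We conclude that $\mathbb E[f\mid A_d]\ge\log(w_d2^d)-C$ for all $d$, and Lemma 3.2.1 applies. □

## 3.5 Universal Approximation at an Order Independent of System Size

We now let the order grow and seek a small error in both learning tasks.

**Theorem 3.5.1.** *There is an absolute constant $C_0$ such that the following hold for all $n\ge1$ and all integers $k\ge2$, with $\varepsilon=2^{-k}$.*

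1. *For every $\hat\sigma$, some QHBM of order at most $C_0k$ has $D(\hat\sigma\|\hat\rho)\le3\varepsilon$.*
2. *For every full-rank $\hat\sigma$, some QHBM of order at most $C_0k$ commutes with $\hat\sigma$ and satisfies $\hat\rho\preceq e^{4\varepsilon}\hat\sigma$. In particular, $D(\hat\rho\|\hat\sigma)\le4\varepsilon$.*

We use a dyadic form of Birgé's partition for monotone densities [1]. Divide the ranks $1,\dots,2^n$ into *cells* as follows. Ranks up to $2^{k+1}$ are singletons, and each later range $(2^j,2^{j+1}]$ is cut into $2^k$ equal intervals. At most $2^{k+1}$ cells have any given size, and every cell $I$ that is not a singleton has $|I|\le\varepsilon\min I$. Let $p_i^+$ and $p_i^-$ be the largest and smallest values of $p$ on the cell containing $i$. Then

$$
\sum_i(p_i^+-p_i^-)\le\varepsilon\sum_{i<2^n}i\,(p_i-p_{i+1})\le\varepsilon.\tag{3.9}
$$

**Lemma 3.5.2.** *Let $v_1\ge\dots\ge v_{2^n}>0$ be constant on cells and satisfy*

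$$
v_i\le2^{k+2}(2^n/i)^2\,v_{2^{n-1}}\quad\text{for all }i.\tag{3.10}
$$

*There are a bijection $i\mapsto x(i)$ from ranks to strings and a polynomial $f$ of degree at most $C_0k$ such that the gap $\log v_i-f(x(i))$ is nonnegative and has mean at most $\varepsilon$ on every cell.*

*Proof.* Let $r=k+2$ and $m=C_1k$, where $C_1$ is a large absolute integer. If $n\le m+r$, we represent $\log v$ exactly. Otherwise, start by labelling rank $i$ with the binary expansion of $i-1$, most significant digit first. A cell of size $2^{n-d}$ becomes a subcube that fixes the first $d$ spins.

Call such a cell $I$ *small* if $L_I:=d-r$ exceeds $m$. Let $T$ be the union of the subcubes of small cells. Membership in any other cell, and hence in $T$, depends only on the first $m+r$ spins. The *host* is the cell ending at rank $2^{n-1}$. Its subcube $V$ fixes the first $r$ spins, and all small cells precede it.

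We move the small cells into $V$. Give each small cell $I$ a pattern on spins $r+1,\dots,r+L_I$, using Lemma 2.4.1 with thresholds $\theta(L)=\frac14m^{1/4}L^{3/4}$. For $L>m$ we have $\sqrt{mL}\ge(m+\sqrt L)/2$, so the hypothesis of that lemma follows from

$$
\sum_{L>m}2^{k+2}e^{-\sqrt{mL}/32}\le C\,2^ke^{-m/64}<1.
$$

Let $s_I,h_I$ be the overlap and distance, and let $V_I=V\cap\{h_I=0\}$. These sets are disjoint because $\theta(L)<L$, and $|V_I|=|I|$. Relabel each small cell $I$ by $V_I$, and relabel the host by $T\cup(V\setminus\bigcup_IV_I)$. This defines the bijection.

Let $g$ equal $\log v_{2^{n-1}}$ on $T\cup V$ and equal $\log v_i$ at every other string $x(i)$. It depends only on the first $m+r$ spins. For small $I$, let $a_I=\log(v_{\max I}/v_{2^{n-1}})$. Since $\max I\ge2^{n-d}$, (3.10) gives $0\le a_I\le3d\le6L_I$. Define

$$
f=g+\mathbf 1_V\sum_{I\text{ small}}a_I\,s_I^{2m}(1-h_I),\tag{3.11}
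$$

which has degree at most $r+2m+1$. The gap is

$$
\sum_{I\text{ small}}\mathbf 1_{V\setminus V_I}\;a_I\,s_I^{2m}(h_I-1).
$$

Each summand is nonnegative and at most $6L_I^2s_I^{2m}$.

Under the uniform distribution on $V$, or on $V_J$ with $J\ne I$, the variable $L_Is_I$ is a constant of magnitude at most $\theta(L_I)$ plus a sum of at most $L_I$ independent signs. By Hoeffding's inequality, $|s_I|\le\frac12(m/L_I)^{1/4}$ except with probability at most $2e^{-\sqrt{mL_I}/32}$. The mean gap on $V$, and on each $V_J$, is therefore at most

$$
\sum_{L>m}2^{k+1}\,6L^2\Big[4^{-m}(m/L)^{m/2}+2e^{-\sqrt{mL}/32}\Big]\le C\,2^k\big(m^44^{-m}+e^{-m/64}\big).
$$

For large $C_1$ this is at most $2^{-k}$, which settles the small cells. The gap vanishes outside $V$ and the host has $|V|$ elements, so the bound holds for the host as well. All other cells have zero gap. □

*Proof of Theorem 3.5.1.* In both parts, $\hat U$ sends $|x(i)\rangle$ to the $i$-th eigenvector of $\hat\sigma$.

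For the first part, take $v=p^++\varepsilon2^{-n}$. Since $p_i^+\le2/i$, condition (3.10) holds. Reorder the strings within each cell so that the gap is non-decreasing in $i$. Chebyshev's sum inequality then bounds the mean gap under $p$ by $\varepsilon$. Moreover $v\ge p$, and $Z\le\sum_iv_i\le1+2\varepsilon$ by (3.9). Hence

$$
D(\hat\sigma\|\hat\rho)=\sum_ip_i\big(\log p_i-f(x(i))\big)+\log Z\le3\varepsilon.
$$

For the second part, we first discard a tail of the spectrum. Let $\Gamma=\max_ii^2p_i$, attained at $i_*$, and let $i_0\ge i_*$ be the largest rank with $i_0^2p_{i_0}\ge\varepsilon\Gamma$. Then

$$
\sum_{i>i_0}p_i\le\frac{\varepsilon\Gamma}{i_0}\le\varepsilon\,i_*p_{i_*}\le\varepsilon,\qquad p_i\le2^k(i_0/i)^2p_{i_0}\quad\text{for all }i.
$$

Choose $1\le n'\le n$ with $2^{n'-1}\le i_0\le2^{n'}$, and let $v$ be the restriction of $p^-$ to the first $2^{n'}$ ranks. The rank $2^{n'-1}$ ends a cell, so $v_{2^{n'-1}}\ge p_{i_0}$. Thus (3.10) holds with $n'$ in place of $n$. Also $\sum_iv_i\ge1-2\varepsilon$.

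Apply Lemma 3.5.2 on the first $n'$ spins and subtract $\Lambda\sum_{j>n'}(1-x_j)$ from the resulting polynomial. Choose $\Lambda$ so large that $e^f\le p_{2^n}$ whenever this sum is nonzero, and assign those strings to the remaining ranks. Now $e^{f(x(i))}\le p_i$ for every $i$. Jensen's inequality on each cell gives $Z\ge e^{-\varepsilon}(1-2\varepsilon)\ge e^{-4\varepsilon}$, where we used $\varepsilon\le1/4$. Therefore $\hat\rho\preceq e^{4\varepsilon}\hat\sigma$. □

The logarithmic dependence on $\varepsilon$ cannot be improved. The argument is a robust version of the quantum Schwartz–Zippel bound of [12].

**Theorem 3.5.3.** *Let $K\ge1$ and $n\ge10K$. There is a full-rank $\hat\sigma$ such that every rotated $K$-local Gibbs state has $\operatorname{tr}|\hat\rho-\hat\sigma|\ge2^{-10K-3}$. Both relative entropies between these states are then at least $2^{-20K-7}$.*

*Proof.* Let $\delta=2^{-10K}$ and let $\hat\sigma_0$ be a normalized projector of rank $(1-\delta)2^n$. Suppose that $\operatorname{tr}|\hat\rho-\hat\sigma_0|\le\delta/4$, and normalize $\hat F$ so that $\operatorname{tr}e^{\hat F}=(1-\delta)2^n$. Pick a uniformly random position in the decreasing list of eigenvalues of $\hat F$. Let $Y$ be the eigenvalue there, and let $A$ be the event that the position is at most $(1-\delta)2^n$.

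The trace norm dominates the $\ell_1$ distance between sorted spectra, so $\mathbb E|e^Y-\mathbf 1_A|\le\delta/4$. The complement of $A$ has probability $\delta$, so Markov's inequality shows that $e^Y\le1/2$ with probability at least $\delta/2$. Hence $\mathbb EY^2\ge(\log2)^2\delta/2$.

By (2.3), $\mathbb EY^4\le9^K(\mathbb EY^2)^2$. The Paley–Zygmund inequality now gives $|Y|\ge0.24\sqrt\delta$ with probability at least $\frac9{16}9^{-K}$. The part of this event inside $A$ has probability at least $\frac129^{-K}$, and on it $|e^Y-1|\ge0.2\sqrt\delta$. Thus $\delta/4\ge0.1\cdot9^{-K}\sqrt\delta$, which says that $(9/32)^K\ge0.4$. This is false.

Every model is therefore more than $\delta/4$ from $\hat\sigma_0$ in trace norm. Take any full-rank $\hat\sigma$ within $\delta/8$ of $\hat\sigma_0$ and apply Pinsker's inequality. □

# Chapter 4: Consequences

## 4.1 Model Architecture

We can now answer the question about the BUDA architecture.

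**Corollary 4.1.1.** *For each fixed $K$, the worst-case QMHL error obeys (1.1) as $n\to\infty$. As $K\to\infty$, both $\sup_n\Delta_K(n)$ and $\sup_n\Delta_K^{\rm VQT}(n)$ are $2^{-\Theta(K)}$. The same statements hold if the model ranges over all rotated $K$-local Gibbs states.*

*Proof.* The upper bounds follow from the choice $f=0$ and from Theorems 3.3.2, 3.4.2 and 3.5.1. All of these use classical energies. The lower bounds are Theorems 3.1.1 and 3.5.3, which allow arbitrary $K$-local operators. □

Replacing the classical latent model by a quantum Boltzmann machine of the same order thus moves neither threshold.

The thresholds are specific to QMHL. Indeed, $\sum_{j=0}^n2^jp_{2^j}\ge1$, so some $j$ has $2^jp_{2^j}\ge1/(n+1)$. The uniform mixture of the first $2^j$ eigenvectors is a limit of models of order one, and it shows that $\Delta_1^{\rm VQT}(n)\le\log(n+1)$. We have not determined the growth of the VQT error at small orders.

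The constants in our constructions are large and have not been optimized. The upper bounds should therefore be read as statements about scaling, and we report no numerical experiments.

## 4.2 Irreducible Correlations and Relabelled Distributions

Let $c_K(\hat\sigma)$ be the largest entropy of a state having the same $K$-qubit marginals as $\hat\sigma$, minus $S(\hat\sigma)$. It measures the correlations that no $K$ qubits can detect. By [17, Corollary 3.1], it equals the infimum of $D(\hat\sigma\|\hat\rho)$ over Gibbs states of $K$-local Hamiltonians. Corollary 4.1.1 therefore shows that

$$
\sup_{\hat\sigma}\inf_Uc_K(\hat U^\dagger\hat\sigma\hat U)
$$

also obeys (1.1). In other words, every state on a space of dimension $2^n$ admits a factorization into qubits in which the maximum-entropy estimate from five-qubit marginals exceeds the true entropy by at most an absolute constant. The corresponding statement for four-qubit marginals is false.

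Finally, when the target is diagonal, every unitary that we construct can be taken to be a permutation matrix. The targets in our lower bounds can also be taken diagonal. Hence (1.1) gives the worst-case Kullback–Leibler divergence of a distribution on $n$ bits from the log-linear models of order $K$, after the best relabelling of outcomes. This extends the worst-case theorem of [14] from independent bits to every fixed interaction order.

# Appendix

## A.1 Cubic Blocks at Coexistence

We prove Lemma 3.3.1 by tuning independent mean-field blocks so that each has an ordered and a disordered phase of comparable weight.

### A Single Block

Consider $m$ spins with magnetization $t$. The variable $\sqrt m\,t$ is symmetric and subgaussian with variance proxy one, so $\mathbb Ee^{mt^2/4}\le\sqrt2$. The continuous function

$$
\lambda\longmapsto\mathbb E\big[e^{\lambda mt^3}\mathbf 1\{t>1/4\}\big]
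$$

is thus at most $\sqrt2/2$ at $\lambda=1/4$. At $\lambda=\log2$ it is at least $1$, because the all-ones string alone contributes $1$. Choose $\lambda_m\in(1/4,\log2]$ where it equals $1$, and let $g_m=\lambda_mmt^3$.

For $t\le1/4$ we have $g_m\le mt^2/4$, so $\mathbb Ee^{g_m}\le1+\sqrt2<3$. We single out two events:

- The block is *ordered* if $t>1/4$. Then $m/256\le g_m\le m$.
- The block is *quiet* if $0\le t\le2/\sqrt m$. Then $0\le g_m\le8$.

By Chebyshev's inequality and symmetry, the quiet event has probability at least $3/8$. Each of the two events $E$ therefore satisfies $\mathbb E[e^{g_m}\mathbf 1_E]\ge3/8$.

### The Full System

Take $256$ blocks of each size $2,4,\dots,M$. This gives $b$ blocks and $N$ spins. Let $g$ be the sum of their polynomials, and choose a pattern $\xi$ with equally many $+1$ and $-1$ entries in each block.

The function $g$ is odd, and $\mathbb Ee^g\le3^b$ by independence. It vanishes at $\xi$, and a single spin flip changes it by at most $6\log2<5$. This proves the first assertion.

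For the second, put $u=d\log2-9b$, so that $u\le M$. If $u<0$, let $A$ be the whole cube. Otherwise, inspect the blocks in decreasing order of size, keeping a remainder that starts at $u$. If the remainder is at least the size $m$ of the current block, require that block to be ordered and subtract its value of $g_m$. If not, require it to be quiet and leave the remainder unchanged.

The remainder stays nonnegative. If it is below $2m$ before the $256$ blocks of size $m$, then it is below $m$ after them. It therefore ends below $2$. On the event $E$ that all requirements are met, we have $u-2\le g\le u+8b$.

Integrating the blocks from last to first gives $\mathbb E[e^g\mathbf 1_E]\ge(3/8)^b\ge e^{-b}$. Hence $A=\{g\ge u-2\}$ has density at least $e^{-u-9b}=2^{-d}$. In either case, $\mathbb E[g\mid A]\ge u-2$.

Finally, membership in $A$ depends only on the block magnetizations. Conditioned on these, the blocks are independent and the spins within each block are exchangeable. Since $\xi$ is balanced, the contribution of a block of size $m$ to $\langle\xi,x\rangle$ has mean zero and second moment $m(1-\gamma)\le2m$, where $\gamma$ is the conditional mean of a product of two distinct spins in the block. Summing over blocks gives $\mathbb E[t_0^2\mid A]\le2/N$. □

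## A.2 Pairwise Chain

We prove Lemma 3.4.1 with a domain-wall encoding [2]. Write the $2B$ spins as bits $y_1,\dots,y_B,z_1,\dots,z_B$. Draw $t$ from $\nu$ and set $y_i=\mathbf 1\{i\le t\}$. Set $z_i=0$ when $y_i=1$, and let $z_i$ be an independent fair bit otherwise.

The sequence $y$ is a Markov chain. With $y_0=1$, the joint law therefore factorizes as

$$
\mu_0(y,z)=\prod_{i=1}^B\pi_i(y_i\mid y_{i-1})\,\pi(z_i\mid y_i),
$$

where laws conditioned on null events are chosen arbitrarily. Let $S_t$ be the subcube on which $y=1^t0^{B-t}$ and $z_1=\dots=z_t=0$. It has density $2^{-B-t}$, and $\mu_0=\nu_t2^{t-B}$ at each of its points.

Now mix each of the $2B$ conditional laws with a fair bit, giving the fair bit weight $1/(2B)$. The product of the new laws is a probability distribution $\mu$ with

$$
\mu\ge(4B)^{-2B},\qquad\mu\ge\Big(1-\frac1{2B}\Big)^{2B}\mu_0\ge\frac{\mu_0}4.
$$

The function $Q=-\log\mu$ is a sum of terms that each depend on at most two bits. It is therefore quadratic, and it has the stated properties. □
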